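# Density Problem for Dot Product Kernels on Star-Shaped Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the smoothness of a surface decides which dot product kernels generate a dense reproducing kernel Hilbert space on it. Positive definiteness is shown to imply density on every convex surface enclosing the origin, on every star-shaped surface of class $C^{1,\omega}$ with a Dini modulus $\omega$, and on finite unions of such surfaces. The Dini condition is sharp: the implication fails for every other modulus. We then construct a $C^1$ perturbation of the sphere on which density fails, even in $L^1$, for all kernels with $O(N^\beta)$ nonzero coefficients up to degree $N$, for any $\beta<1$. Finally, density on all continuous star-shaped surfaces is equivalent to the Müntz condition for both the even and the odd degrees.

## 1. Introduction

A kernel method can learn an arbitrary continuous function on a compact input space $X$ only if the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ is rich enough. The usual requirement is that $\mathcal H_K$ be dense in $C(X)$. This forces $K$ to be *positive definite*, meaning that its Gramian matrices at distinct points are nonsingular. Zhou [1] gave two examples in which the converse fails. One is a dot product kernel

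$$K(x,y)=\sum_{j\in J}a_j(x\cdot y)^j,\qquad a_j>0,\quad J\subset\mathbb Z_+, \tag{1}$$

on $[0,1]$, whose degrees violate the Müntz condition.

Let $\Pi_j$ denote the homogeneous polynomials of degree $j$ on $\mathbb R^n$. The proof of [1, Corollary 21] shows that a measure annihilates $\mathcal H_K$ exactly when it annihilates $\Pi_j$ for all $j\in J$. So density depends only on $J$ and $X$, and we may assume that (1) converges everywhere. By a theorem of Pinkus [2], $K$ is positive definite on $\mathbb R^n$ if $J$ contains $0$, infinitely many even integers, and infinitely many odd integers.

Dot product kernels are often applied to normalized data. On the Euclidean sphere positive definiteness does imply density, because $\Pi_j\subset\Pi_{j+2}$ there. Other normalizations lead to other surfaces, where this inclusion is lost. *How smooth must the surface be for positive definiteness still to imply density, and how many degrees are needed when it is rougher?* Throughout, $n\ge2$.

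*Definition 1.* A *star-shaped surface* is a set $\{x:\varphi(x)=1\}$, where the gauge $\varphi:\mathbb R^n\setminus\{0\}\to(0,\infty)$ is continuous and positively homogeneous of degree one. Its smoothness is that of $\varphi$, and it is *symmetric* if $\varphi$ is even. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It is a *Dini modulus* if

$$\int_0^1\frac{\omega(t)}{t}\,dt<\infty. \tag{2}$$

A function is of class $C^{1,\omega}$ if its gradient locally has modulus of continuity $O(\omega)$.

Our first purpose is to show that (2) is the exact threshold. Sufficiency is proved in Section 3, using polynomials constructed in Section 2, and necessity in Section 4. Our second purpose is to measure the failure below the threshold, which we do for $C^1$ surfaces in Section 5 and for continuous surfaces in Section 6. The following consequence of Theorems 9 and 14 illustrates the change.

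*Example 2.* Let $J=\{0,1,4,9,\dots\}$, or let $J$ be the set of degrees in [1, Example 22]. Then $\mathcal H_K$ is dense in $C(X)$ whenever $X$ is a star-shaped surface of class $C^{1,\alpha}$ with $\alpha>0$, or the boundary of a convex body with the origin in its interior. But there is a star-shaped surface $X$, arbitrarily close to the sphere in the $C^1$ sense, such that $\mathcal H_K$ is not even dense in $L^1(X)$.

Earlier density criteria for (1) concern kernels with all coefficients positive [3], conditions of Müntz type [4], and spheres [5, 6]. The closest results on surfaces concern Kroó's conjecture, that $\Pi_j+\Pi_{j+1}$ approximates every continuous function on a symmetric convex surface as $j\to\infty$. After work of Benko and Kroó [7], Varjú [8], Kroó and Szabados [9], and Totik [10], a proof was given by Colbrook [11]. This yields Theorem 9 for a single symmetric convex surface. On nonconvex symmetric surfaces, such approximation is limited to functions vanishing on an exceptional set [12]. We therefore work with an annihilating measure, and adapt the polynomials to its support.

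Below, $C$ and $c$ denote positive constants that may change from line to line, and $w^+=\max\{w,0\}$.

## 2. Peak Polynomials

Convex and smooth surfaces can be treated together by a one-sided condition.

*Definition 3.* A function $W$ on an open set is *Dini semiconvex* if each point has a neighborhood, a constant $L$, and a Dini modulus $\omega$ with the following property. For every $y$ in the neighborhood there is a vector $\xi$, $|\xi|\le L$, such that

$$W(u)\ge W(y)+\xi\cdot(u-y)-|u-y|\,\omega(|u-y|) \tag{3}$$

throughout the neighborhood. A star-shaped surface is *admissible* if its gauge is Dini semiconvex.

The class contains the convex functions and the $C^{1,\omega}$ functions with $\omega$ Dini. Its members are locally Lipschitz. It is closed under sums, finite maxima, smooth substitutions of the variable, and composition with smooth increasing functions. After a linear term is added to $\omega$, one pair $(L,\omega)$ serves for all $u,y$ in a given compact set.

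Put $d=n-1$, and let $T_m$ be the Chebyshev polynomial. For odd $m$ define a polynomial on $\mathbb R^d$ by

$$F_m(u)=(-1)^{(m-1)/2}\,\frac{T_m(|u|/2)}{m|u|/2}.$$

It equals $\sin m\theta/(m\sin\theta)$ when $|u|=2\sin\theta$. Since the coefficients of $T_m$ alternate in sign, we have

$$F_m(0)=1,\qquad |F_m(u)|\le\min\Big\{1,\frac2{m|u|}\Big\}\quad(|u|\le2),\qquad |F_m(z)|\le e^{m|z|}\quad(z\in\mathbb C^d). \tag{4}$$

The Dini condition enters through the fast decreasing polynomials of Ivanov and Totik [13]. We need only a simple version.

**Lemma 4.** *Let $\omega$ be a Dini modulus and $0<r\le1$. Set $\Omega(t)=t\omega(t)$ and $A=28\int_0^r\omega(t)\,dt/t$. For each $j$ there is a real polynomial $R_j$ of degree at most $Aj$ such that $R_j(0)=1$, $|R_j(z)|\le e^{Aj|z|}$ on $\mathbb C^d$, and*

$$|R_j(u)|\le\exp\{1-j\Omega(\min\{|u|,r\})\},\qquad |u|\le2.$$

*Proof.* For $k\ge0$ let $r_k=2^{-k}r$, and choose an odd $m_k\in[12/r_k,14/r_k]$. Set $R_j=\prod_kF_{m_k}^{\lfloor j\Omega(r_k)\rfloor}$, a finite product. Concavity gives $\omega(r_k)\le2\int_{r_k/2}^{r_k}\omega(t)\,dt/t$, so $\sum_km_k\,j\Omega(r_k)\le Aj$. Also $|F_{m_k}|\le1/3$ for $r_k/2\le|u|\le2$. All the assertions now follow from (4). □

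Let $B$ be the closed unit ball of $\mathbb R^d$.

*Definition 5.* A function $v\in C(B)$ has *cost at most $\varepsilon$ at $y\in B$* if there are a constant $C$ and real polynomials $P_j$, $j\in\mathbb N$, with $\deg P_j\le\varepsilon j$, $P_j(y)=1$, and

$$|P_j(u)|\le Ce^{j\min\{v(u)-v(y),\,\varepsilon\}}\quad(u\in B),\qquad |P_j(z)|\le C\quad(z\in\mathbb C^d,\ |z-y|\le1/j).$$

Multiplying polynomials shows that bounds for the cost add when functions are added. For $\gamma\ge0$ put

$$\Phi_\gamma(w)=\big(2\sqrt{\gamma w^+}-\gamma\big)^+.$$

This function is nondecreasing and $2$-Lipschitz. It satisfies $\Phi_\gamma(w)\le w^+$, with equality at $w=\gamma$.

**Lemma 6.** *Given $L$, a Dini modulus $\omega$, and $\varepsilon>0$, there is $\gamma_0>0$ with the following property. If $|W|\le L$ and (3) holds on $B$, and if $0\le\gamma<\gamma_0$, then $v=\Phi_\gamma(W)$ has cost at most $\varepsilon$ at every $y\in B$.*

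*Proof.* Put $\Lambda=3L$. Choose $r$ so that $2A\le\varepsilon/2$ in Lemma 4. Then choose $\gamma_0$ so that $\sqrt{\gamma_0\Lambda}\le\min\{\Omega(r),\varepsilon/4\}$.

If $v(y)=0$, take $P_j=1$. Otherwise $W(y)>0$. The affine function $\ell(u)=W(y)+\xi\cdot(u-y)$ satisfies $|\ell|\le\Lambda$ on $B$. Write $\sigma=\sqrt{\ell(u)^+}$ and $\sigma_0=\sqrt{W(y)}$. Using (3) for $|u-y|\le r$, and $v\ge0$ for $|u-y|>r$, we obtain

$$v(u)-v(y)\ge2\sqrt\gamma\,(\sigma-\sigma_0)-2\Omega(\min\{|u-y|,r\}). \tag{5}$$

The function $\kappa(\sigma)=2\operatorname{arsinh}(\sigma/\sqrt\Lambda)$ is concave on $[0,\infty)$. Set

$$m=\Big\lfloor\frac{2j\sqrt\gamma}{\kappa'(\sigma_0)}\Big\rfloor\le2j\sqrt{\gamma\Lambda},\qquad S_j(u)=\frac{T_m(1+2\ell(u)/\Lambda)}{T_m(1+2W(y)/\Lambda)}.$$

The numerator equals $\cosh(m\kappa(\sigma))$ when $\ell\ge0$, and has modulus at most one elsewhere on $B$. Hence

$$|S_j(u)|\le2e^{m\kappa'(\sigma_0)(\sigma-\sigma_0)}\le2e^2e^{2j\sqrt\gamma(\sigma-\sigma_0)}.$$

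As a polynomial in $\ell$, $S_j$ has only negative zeros, so $|S_j(z)|\le(1+L|z-y|/W(y))^m$. By (5), the polynomials $P_j(u)=S_j(u)R_{2j}(u-y)$ meet all the requirements. □

Multiplying a power of a supporting functional by a fast decreasing polynomial is a known device on convex surfaces; compare [10]. The Chebyshev factor above lets us use it where the surface crosses the supporting hyperplane of a subset.

**Proposition 7.** *Let $S$ be a compact subset of the unit ball of $\mathbb R^n$ that contains $(0,\dots,0,1)$ and lies in a finite union of admissible surfaces. Put $S^+=S\cap\{x_n>0\}$. There is a nonempty relatively open set $U\subset S^+$ such that for each $x_*\in U$ and all large $j$ there is $h_j\in\Pi_j$ with*

$$\tfrac12\,\mathbf 1_{\{|x-x_*|<c/j\}}\le h_j(x)\le C(1+j|x-x_*|)^{-n-1},\qquad x\in S^+. \tag{6}$$

*The constants may depend on $x_*$, but not on $j$.*

*Proof.* Write $x=e^{-t}(u,1)$ when $x_n>0$. The surfaces become graphs $t=Q_i(u)$, where $Q_i(u)=\log\varphi_i(u,1)$ is Dini semiconvex. Let $E$ be the compact set of pairs $(u,t)$ with $u\in B$ and $x\in S$. Then $t\ge0$ on $E$, and $(0,0)\in E$.

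*Step 1: choice of a point.* Call $(y,s)\in E$ *exposed* if $|y|<1$, $s<1/16$, and there are $v\in C(B)$ and $\varepsilon<1/16$ such that:

- $t\ge v(u)$ on $E$, and $s=v(y)$;
- on a neighborhood of $y$, the function $v$ has a Dini continuous gradient and has cost at most $\varepsilon$ at each point.

The point $(0,0)$ is exposed by $v=0$. Choose an exposed point for which $I=\{i:Q_i(y)=s\}$ has the fewest elements, and put $\tau=t-v(u)\ge0$ on $E$.

Take $c_0>0$ and an open ball $D$ about $y$, with closure inside that neighborhood and inside the interior of $B$, such that on $D$

$$|Q_i-v|<c_0\quad(i\in I),\qquad |Q_i-v|>2c_0\quad(i\notin I),\qquad v+c_0<1/16.$$

Let $W_0=\max_{i\in I}(Q_i-v)$. Choose a smooth $\psi\ge0$ that vanishes near $y$ and is at least $c_0$ near $\partial D$. Define $W=(W_0-\psi)^+$ on $D$ and $W=0$ elsewhere. Then $W$ is Dini semiconvex and $0\le W<c_0$.

*Step 2: reduction to one graph.* We claim that $W(u)\le\tau$ at all points of $E$ near $(y,s)$.

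At any point of $E$ where $W>\tau$, we have $u\in D$, $\tau<c_0$, and $t<1/16$. The graphs through such a point are indexed by a proper subset of $I$, since $\tau<W_0(u)$. So no such point is exposed. In particular $\tau>0$ there, for otherwise $v$ would expose it.

If the claim fails, there is such a point with $\tau=\gamma>0$ as small as we please. Hence

$$c_1=\max_E\Big\{W(u)-\frac{(\tau+\gamma)^2}{4\gamma}\Big\}>0.$$

Let the maximum be attained at $(y_1,s_1)$. Since $(\tau+\gamma)^2/(4\gamma)\ge\tau$, we have $W>\tau$ there, and therefore also $\tau>0$. With $\xi$ given by (3) at $y_1$, set

$$W_1(u)=W(y_1)-c_1+\xi\cdot(u-y_1)-2\int_0^{|u-y_1|}\omega(t)\,dt.$$

By concavity of $\omega$, we have $W_1\le W-c_1$ on $B$, and $\nabla W_1$ has modulus of continuity at most $6\omega$. Thus Lemma 6 applies to $W_1$ with data independent of $\gamma$.

Moreover, $\Phi_\gamma(W_1)\le\tau$ on $E$, with equality at $(y_1,s_1)$. This common value is positive, so $\Phi_\gamma(W_1)$ has a Dini continuous gradient near $y_1$. For small $\gamma$, the function $v+\Phi_\gamma(W_1)$ therefore exposes $(y_1,s_1)$. This contradiction proves the claim.

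Near $(y,s)$ we now have $\tau\le W_0\le W\le\tau$ on $E$. Shrink $D$ so that every point of $E$ over $D$ satisfies

$$\tau=W_0(u)\qquad\text{or}\qquad\tau>2c_0, \tag{7}$$

and define $\psi$ and $W$ anew for this ball. Then $W\le\tau$ on all of $E$, with equality on a relative neighborhood $U$ of $(y,s)$.

*Step 3: the polynomials.* Shrink $U$ so that $W$ is small on it. Let $(y_*,s_*)\in U$ represent $x_*$, and put $v_*=v+\Phi_\gamma(W)$ with $\gamma=W(y_*)$. Then $t\ge v_*(u)$ on $E$ and $s_*=v_*(y_*)$. By Lemma 6, $v_*$ has cost at most $1/16$ at $y_*$. Let $P_j$ be the corresponding polynomials, and let $m$ be the largest odd integer not exceeding $j/(32n)$. Define

$$G_j(u)=P_{\lfloor j/2\rfloor}(u)^2F_m(u-y_*)^{2n},\qquad h_j(x)=e^{js_*}x_n^jG_j(u).$$

Since $\deg G_j\le j/8$, we have $h_j\in\Pi_j$. On $E$,

$$0\le h_j\le Ce^{-j(t-v_*(u))}(1+j|u-y_*|)^{-2n}.$$

In the first case of (7), $t$ is a Lipschitz function of $u$, so $|x-x_*|\le C|u-y_*|$. In the second case, $t-v_*>c_0$. Outside $D$, $|u-y_*|$ is bounded below. This gives the upper bound in (6) when $|u|\le1$.

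When $|u|>1$, Chebyshev's growth inequality gives $G_j(u)\le Ce^{j/16}(2|u|)^{j/8}$. Also $x_n\le(1+|u|^2)^{-1/2}\le(2|u|)^{-1/2}$ on $S^+$. Hence $0\le h_j\le C(e/8)^{j/8}$, which is exponentially small.

Finally, $h_j(x_*)=1$, and $|h_j|\le C$ on a complex ball of radius $c/j$ about $x_*$. Cauchy's estimate gives the lower bound in (6), with a smaller $c$. □

## 3. From Positive Definiteness to Density

Peak functions at a single scale cannot be orthogonal to a measure, except at a negligible set of centers.

**Lemma 8.** *Let $\nu$ be a finite signed Borel measure on $\mathbb R^n$, and let $J'\subset\mathbb N$ be infinite. For $|\nu|$-almost every $x_*$, there are no constants $c,C$ and continuous functions $h_j$ such that, for all large $j\in J'$, (6) holds $|\nu|$-almost everywhere and $\int h_j\,d\nu=0$.*

*Proof.* Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and put $k_j(x)=(1+j|x|)^{-n-1}$. Fix $c>0$. For $y\in\operatorname{supp}\nu^+$ define

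$$b_j(y)=\nu^+\{x:|x-y|<c/j\},\qquad f_j(y)=\frac1{b_j(y)}\int k_j(x-y)\,d\nu^-(x).$$

Partition $\mathbb R^n$ into cubes $Z$ of diameter $c/(2j)$. Since $b_j\ge\nu^+(Z)$ on $Z$, summing over the cubes gives

$$\int_{|y-x|\ge\delta}\frac{k_j(x-y)}{b_j(y)}\,d\nu^+(y)\le\frac{C}{1+j\delta},\qquad x\in\mathbb R^n,\quad\delta\ge0. \tag{8}$$

Given $\eta>0$, choose disjoint compact sets $Z^\pm$ that carry all but $\eta$ of the mass of $\nu^\pm$. Use (8) with $\delta=\operatorname{dist}(Z^+,Z^-)$ for $x\in Z^-$, and with $\delta=0$ for the other $x$. We obtain $\limsup_j\int_{Z^+}f_j\,d\nu^+\le C\eta$. Thus $f_j\to0$ in $\nu^+$-measure.

Along a subsequence of $J'$, the convergence holds $\nu^+$-almost everywhere for all rational $c$. But functions $h_j$ as in the statement would give $b_j(x_*)/2\le\int h_j\,d\nu^+=\int h_j\,d\nu^-$, and so $f_j(x_*)\ge1/(2C)$. The same argument applies to $-\nu$. □

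**Theorem 9.** *Let $X$ be a compact subset of a finite union of admissible surfaces, and let $K$ be given by (1). Then $\mathcal H_K$ is dense in $C(X)$ if and only if $K$ is positive definite on $X$. Both properties hold whenever $J$ contains infinitely many even and infinitely many odd integers.*

*Proof.* Let a measure $\mu$ on $X$ annihilate $\mathcal H_K$. Suppose that the set $J'$ of degrees in $J$ of one parity is infinite. Let $\mu'$ be the part of $\mu$ having that parity under $x\mapsto-x$. We claim that $\mu'=0$.

Otherwise $S=\operatorname{supp}\mu'$ is a nonempty subset of $X\cup(-X)$, which again lies in finitely many admissible surfaces. After a rotation and a dilation, a point of $S$ farthest from the origin is $(0,\dots,0,1)$. The polynomials of Proposition 7 vanish on $\{x_n=0\}$, by their construction. So for large $j\in J'$,

$$0=\int h_j\,d\mu=2\int_{S^+}h_j\,d\mu'.$$

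This holds for every $x_*\in U$. Since $U$ is relatively open in the support, $|\mu'|(U)>0$, contradicting Lemma 8. The claim follows, and with it the last assertion of the theorem.

Now let $K$ be positive definite on $X$, so that no nonzero measure of finite support annihilates $\mathcal H_K$. If $J$ is finite, then $X$ is finite and $\mu=0$. Suppose that exactly one parity occurs infinitely often in $J$. Then $\mu$ has the other parity, and is carried by $X\cap(-X)$. If this set were infinite, it would carry a nonzero finitely supported measure of that other parity annihilating the finitely many remaining $\Pi_j$. Hence it is finite, and again $\mu=0$.

Conversely, density implies positive definiteness by [1, Corollary 7]. □

**Corollary 10.** *The conclusions of Theorem 9 hold on the boundary of any convex body with the origin in its interior. They also hold on any compact $C^{1,\omega}$ submanifold $X$, of any codimension, provided that $\omega$ is Dini and $x\notin T_xX$ for all $x\in X$.*

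*Proof.* In the first case the gauge is convex. In the second, radial projection to the sphere is an immersion of $X$. By the inverse function theorem, locally on $X$ we have $|x|=r(x/|x|)$, where $r$ is a positive $C^{1,\omega}$ function on an open subset of the sphere. Extend $r$ with a cutoff function, and use compactness. □

## 4. Necessity of the Dini Condition

All our annihilating measures come from one scheme of successive corrections. Let $Y$ be $C(X)$ or $L^1(X)$, and let $\|h\|_E$ denote the norm of the restriction of $h$ to a closed set $E\subset X$.

**Lemma 11.** *Let $V_1\subset V_2\subset\cdots$ be subspaces of $Y$, and let $E_k\subset X$ be closed. Suppose that for each $h\in V_{k+1}$ there is $h'\in V_k$ with*

$$\|h-h'\|_{E_i}\le4^{-k}\|h\|_{E_{k+1}},\qquad i\le k. \tag{9}$$

*Let $\lambda_1\in Y^*$ vanish on $V_1$ and satisfy $|\lambda_1(h)|\le\|h\|_{E_1}$. Then some $\lambda\in Y^*$ with $\|\lambda-\lambda_1\|<1/2$ vanishes on every $V_k$.*

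*Proof.* Suppose that $|\lambda_i(h)|\le c_i\|h\|_{E_i}$ for $i\le k$, where $c_1=1$, and that $\lambda_1+\dots+\lambda_k$ vanishes on $V_k$. By (9), this sum is bounded on $V_{k+1}$ by $c_{k+1}\|\cdot\|_{E_{k+1}}$, with $c_{k+1}=4^{-k}(c_1+\dots+c_k)$. The Hahn–Banach theorem extends its negative from $V_{k+1}$ to a functional $\lambda_{k+1}$ with the same bound. Since $\sum c_i=\prod(1+4^{-k})<3/2$, we can take $\lambda=\sum\lambda_i$. □

We next reduce the problem to one variable. Let $Q$ be a $\pi$-periodic $C^1$ function, and let $\theta$ be the polar angle of $(x_1,x_2)$. Fix a smooth function $\chi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. Let $X_Q$ be the symmetric surface with gauge

$$\varphi(x)=|x|\exp\Big\{\chi\Big(\frac{x_1^2+x_2^2}{|x|^2}\Big)Q(\theta)\Big\}.$$

It is as smooth as $Q$, and is close to the sphere when $Q$ is small. It contains the points

$$e^{-Q(\theta)}\big(\sqrt{1-|w|^2}\cos\theta,\ \sqrt{1-|w|^2}\sin\theta,\ w\big),\qquad w\in\mathbb R^{n-2},\quad|w|^2\le1/2.$$

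For fixed $w$, each member of $\Pi_j$ restricts to an element of

$$\mathcal W_j=\{e^{-jQ}p:\ p\text{ a trigonometric polynomial of degree at most }j\}.$$

Suppose that a nonzero measure $\lambda$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$ annihilates $\mathcal W_j$ for all $j\in J$. Then $d\lambda\,dw$ annihilates $\mathcal H_K$ on $X_Q$. If $\lambda$ has a bounded density, then $d\lambda\,dw$ has a bounded density with respect to surface measure.

Weighted polynomials can be exponentially small on part of their domain. This is familiar from potential theory with external fields [14], and we need an explicit form of it. For $\rho>0$ put

$$D_\rho Q(\theta)=\frac1\pi\int_0^\infty\frac{Q(\theta+s)+Q(\theta-s)-2Q(\theta)}{s^2}\,dx,\qquad s=\sqrt{x^2+\rho^2}.$$

**Lemma 12.** *Every $g\in\mathcal W_j$ satisfies $|g(\theta)|\le\|g\|_\infty\exp\{j\rho(1+D_\rho Q(\theta))\}$.*

*Proof.* Let $g=e^{-jQ}p$ with $\|g\|_\infty=1$. The function

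$$F(z)=p\big(\theta+\sqrt{z^2+\rho^2}\big)\,p\big(\theta-\sqrt{z^2+\rho^2}\big)$$

is entire of exponential type at most $2j$, and is bounded on $\mathbb R$. The Poisson inequality [15, Chapter 6] gives

$$2\log|p(\theta)|=\log|F(i\rho)|\le2j\rho+\frac\rho\pi\int_{\mathbb R}\frac{\log|F(x)|}{x^2+\rho^2}\,dx.$$

It remains to insert $\log|p|\le jQ$. □

If the second differences of $q$ are at most $A\min\{s^2,1\}$, then $D_\rho q\le A$. Consider in particular $q(\theta)=-G(\sin\theta)$, where $G$ is convex and $L$-Lipschitz on $[-1,1]$. Its second differences are at most $2G(\sin\theta)-2G(\sin\theta\cos s)\le2L(1-\cos s)$. Therefore

$$D_\rho q\le4L\qquad\text{for all }\rho>0. \tag{10}$$

**Theorem 13.** *For a modulus $\omega$, the following statements are equivalent.*

1. *$\omega$ satisfies the Dini condition (2).*
2. *On every star-shaped surface $X$ of class $C^{1,\omega}$, each positive definite dot product kernel has an RKHS that is dense in $C(X)$.*

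*When they fail, there is a counterexample in which $X$ is symmetric and arbitrarily close to the sphere in $C^{1,\omega}$, and the kernel is positive definite on all of $\mathbb R^n$.*

*Proof.* Theorem 9 gives one implication. Suppose that the integral in (2) diverges. Let $G(t)=\int_0^{|t|}\omega$ and $q(\theta)=-G(\sin\theta)$. Then $q\in C^{1,\omega}$, and $G(\sin s)\ge s\omega(s)/8$ for $0\le s\le1$. Since $dx\ge ds$,

$$D_\rho q(0)\le-\frac1{4\pi}\int_\rho^1\frac{\omega(s)}s\,ds\longrightarrow-\infty\qquad(\rho\to0).$$

Take a dense sequence of distinct points $\theta_i\in\mathbb T$ and any $\eta>0$. Set

$$Q(\theta)=\eta\sum_{i\ge1}2^{-i}q(\theta-\theta_i).$$

By (10), $D_\rho Q(\theta_i)\to-\infty$ for each $i$. Lemma 12 then gives numbers $\delta_i>0$ such that

$$|g(\theta_i)|\le e^{-\delta_ij}\|g\|_\infty,\qquad g\in\mathcal W_j. \tag{11}$$

We choose degrees $j_k$, spaces $V_k=\mathcal W_{j_1}+\dots+\mathcal W_{j_k}$, and increasing finite sets $E_k\subset\{\theta_i\}$ such that $\|h\|_\infty\le2\|h\|_{E_k}$ on $V_k$. Start with $j_1=0$ and $E_1=\{\theta_1,\theta_2\}$.

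By (11), there is $j_{k+1}>j_k$, of the opposite parity, for which $\|g\|_{E_k}\le\epsilon\|g\|_\infty$ on $\mathcal W_{j_{k+1}}$, where $\epsilon=4^{-k}/12$. A suitable $E_{k+1}$ exists because $V_{k+1}$ is finite-dimensional. For $h=h'+g$ with $h'\in V_k$ and $g\in\mathcal W_{j_{k+1}}$,

$$\|g\|_\infty\le\|h\|_\infty+2\|h'\|_{E_k}\le3\|h\|_\infty+2\epsilon\|g\|_\infty.$$

Thus $\|g\|_{E_k}\le6\epsilon\|h\|_\infty\le4^{-k}\|h\|_{E_{k+1}}$, which is (9).

Lemma 11, with $\lambda_1(h)=(h(\theta_1)-h(\theta_2))/2$, gives a nonzero measure annihilating all the $\mathcal W_{j_k}$. So for $J=\{j_k\}$ the RKHS is not dense in $C(X_Q)$, while $K$ is positive definite by the theorem of Pinkus. □

## 5. A $C^1$ Surface Requiring Many Degrees

The degrees in the last proof may be extremely sparse. With quantitative estimates, one surface can be made to defeat all sets of degrees that are only slightly sparse. Write $J_N=J\cap[0,N]$.

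We use two published inequalities. The first is Kovrijkine's form of the Logvinenko–Sereda theorem [16]. If $f$ is bounded on $\mathbb R$ with spectrum in an interval of length $b$, and $E$ fills at least a fraction $\gamma$ of every interval of length $a$, then

$$\|f\|_\infty\le(C/\gamma)^{C(ab+1)}\sup_E|f|. \tag{12}$$

The second is Videnskii's Markov inequality [17, Section 5.1]. For a trigonometric polynomial $p$ of degree at most $N$ and an interval $I$ of length at most one,

$$\max_I|p'|\le CN^2|I|^{-1}\max_I|p|. \tag{13}$$

Both constants are absolute.

**Theorem 14.** *There is a symmetric star-shaped $C^1$ surface $X$, arbitrarily close to the sphere in $C^1$, such that $\mathcal H_K$ is not dense in $L^1(X)$ for any kernel (1) with*

$$\#J_N=O\big(N\exp\{-(\log N)^{4/5}\}\big). \tag{14}$$

*In particular, density fails in $L^2(X)$ and in $C(X)$ whenever $\#J_N=O(N^\beta)$ for some $\beta<1$.*

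*Proof.* Fix a large integer $k_0$. For $k\ge k_0$ put

$$M_k=2^{k^3},\qquad\varepsilon_k=2^{-k^2},\qquad\rho_k=\varepsilon_k/M_k,\qquad N_k=2^{k^4},\qquad\alpha_k=\frac{12}{\log(1/\varepsilon_k)}.$$

Let $q_k(\theta)=-(\varepsilon_k^2+\sin^2\theta)^{1/2}$. We take $X=X_Q$ with

$$Q=Q_*+\sum_{k\ge k_0}b_k,\qquad Q_*(\theta)=\sum_{k\ge k_0}\frac{\alpha_k}{M_k}\,q_k(M_k\theta).$$

The $\pi$-periodic functions $b_k\ge0$ are chosen in Step 3, and satisfy $\|b_k\|_{C^2}\le N_k^{-2}$. Thus $Q$ and the functions $Q^{(k)}=Q_*+\sum_{i<k}b_i$ have $C^1$ norms $O(1/k_0)$, which we take to be at most $1/2$. Let

$$I_k=\{\theta\in\mathbb T:\operatorname{dist}(\theta,\pi\mathbb Z/M_k)\le\rho_k\}.$$

*Step 1: weighted polynomials are small on $I_k$.* If $\operatorname{dist}(\theta,\pi\mathbb Z)\le\varepsilon_k$, the second difference of $q_k$ at $\theta$ is at most $6\varepsilon_k-2|\sin s|$. Hence

$$D_{\varepsilon_k}q_k(\theta)\le3-\tfrac12\log(1/\varepsilon_k).$$

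We have the scaling rule $D_\rho[q(M\cdot)/M](\theta)=D_{M\rho}q(M\theta)$. By this rule and (10), all the other terms of $Q$ contribute at most $C\sum_i(\alpha_i+N_i^{-2})$ to $D_{\rho_k}Q$. For large $k_0$ it follows that $D_{\rho_k}Q\le-3$ on $I_k$. Lemma 12 gives

$$\max_{I_k}|g|\le e^{-2\rho_kj}\|g\|_\infty,\qquad g\in\mathcal W_j. \tag{15}$$

*Step 2: they are not too small on $I_k$.* Let $g=e^{-jQ}p\in\mathcal W_j$ attain its maximum modulus at $\theta_0$. Take $R_j$ from Lemma 4 in one variable, with $r=1$ and $\omega(t)=\min\{M_kt,1\}$. Then

$$f(\theta)=e^{-jQ(\theta_0)}p(\theta)R_j(\sin(\theta-\theta_0))$$

is a trigonometric polynomial of degree at most $Cjk^3$, and $f(\theta_0)=g(\theta_0)$. We have $\Omega(t)\ge t-1/M_k$ and $Q(\theta)-Q(\theta_0)\le|\sin(\theta-\theta_0)|$. Therefore $|f|\le e^{1+j/M_k}|g|$. Applying (12) with $a=\pi/M_k$ and $\gamma=2\varepsilon_k/\pi$ yields

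$$\|g\|_\infty\le\exp\{Ck^5(1+j/M_k)\}\max_{I_k}|g|. \tag{16}$$

*Step 3: different degrees cannot cancel much on $I_k$.* Write $N=N_k$. We choose $b_k$ so that, for every set $A\subset\{0,\dots,N\}$ with $m\ge1$ elements and all $g_j\in\mathcal W_j$,

$$\max_{j\in A}\max_{I_k}|g_j|\le N^{Cm}\Big\|\sum_{j\in A}g_j\Big\|_{L^1(I_k)}. \tag{17}$$

Let $Z_k$ be the set of odd multiples of $\pi N^{-12}$ in $I_k$, and put $\tau=N^{-30}$. For each $\theta\in Z_k$, taken modulo $\pi$, choose $l_\theta\in\{0,\dots,N\}$ uniformly and independently. Let $b_k$ be a sum of smooth bumps of half-width $\pi N^{-12}$, with $b_k(\theta)=l_\theta\tau$ on $Z_k$. Its $C^2$ norm is $O(N^{-5})$, and it vanishes on all earlier sets $Z_i$. Consequently $Q=Q^{(k)}+b_k$ on $Z_k$, whatever the later choices are.

Write $g_j=e^{-jQ}p_j$ and $h=\sum_{j\in A}g_j$. Give the tuples $\mathbf p=(p_j)_{j\in A}$ the norm

$$\|\mathbf p\|=\max_{j\in A}\max_{I_k}e^{-jQ^{(k)}}|p_j|.$$

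This norm does not depend on $b_k$ or on later choices. It is comparable to the left side of (17), since $|Q-Q^{(k)}|\le2N^{-2}$. Apply (13) on subintervals of $I_k$ of length $1/N$, where the weights vary by a bounded factor. It shows that both $e^{-jQ^{(k)}}p_j$ and $g_j$ have derivatives bounded by $CN^3\|\mathbf p\|$ on $I_k$.

Fix $\mathbf p$ of norm one. By the derivative bound, some interval of length $cN^{-3}$ contains at least $cN^9$ points $\theta\in Z_k$ at which one of the numbers $c_j=e^{-jQ^{(k)}(\theta)}p_j(\theta)$ has modulus at least $1/2$. At such a point,

$$h(\theta)=\sum_{j\in A}c_jz_j^{\,l_\theta},\qquad z_j=e^{-j\tau}.$$

The $z_j$ lie in $[1/2,1]$ and are at least $\tau/2$ apart. Each of their Lagrange basis polynomials therefore has coefficients whose moduli sum to at most $(4/\tau)^{m-1}$. So at least one of the values $l_\theta=0,\dots,m-1$ gives

$$|h(\theta)|\ge\eta_m:=\tfrac12(\tau/4)^m.$$

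It follows that $\max_{Z_k}|h|<\eta_m$ with probability at most $(1-1/(N+1))^{cN^9}\le e^{-c'N^8}$.

For each $A$, take an $\eta_m/(2m)$-net of the unit sphere of tuples. The dimension is at most $(N+1)^2$, so these nets can be chosen with at most $\exp(CN^3\log N)$ elements altogether. Hence some choice of $b_k$ gives $\max_{Z_k}|h|\ge\eta_m$ for all of them.

Since $\max_{Z_k}|h|\le m\|\mathbf p\|$ always holds, this choice gives $\max_{Z_k}|h|\ge\eta_m/2$ for every tuple of norm one. As $|h'|\le CN^4$ on $I_k$, we obtain $\|h\|_{L^1(I_k)}\ge c\eta_m^2N^{-4}$. This proves (17).

*Step 4: the annihilating density.* The surface is now fixed. Let $J$ satisfy (14), and put $V_k=\sum_{j\in J_{N_k}}\mathcal W_j$. For $h=\sum g_j\in V_{k+1}$, let $h'$ consist of the terms with $j\le N_k$.

For $k_0\le i\le k$, use (15) on $I_i$, noting that $\rho_i\ge\rho_k$. Then use (16) and (17) on $I_{k+1}$. For large $k$ we have $C(k+1)^5/M_{k+1}\le\rho_k$, and so

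$$\|h-h'\|_{L^1(I_i)}\le2\pi N_{k+1}\exp\big\{-\rho_kN_k+Ck^5+Ck^4\,\#J_{N_{k+1}}\big\}\,\|h\|_{L^1(I_{k+1})}.$$

Here $\rho_kN_k=2^{k^4-k^3-k^2}$, while (14) gives

$$\#J_{N_{k+1}}\le\rho_kN_k\exp\{Ck^3-ck^{16/5}\}.$$

Thus the factor in front of $\|h\|_{L^1(I_{k+1})}$ is at most $4^{-k}$ for all $k$ from some $k_1$ on.

Since $V_{k_1}$ is finite-dimensional, it is annihilated by a function of $L^\infty$ norm one supported in $I_{k_1}$. Apply Lemma 11 in $L^1(\mathbb T)$, starting at the index $k_1$. We obtain a nonzero bounded function that annihilates $\mathcal W_j$ for all $j\in J$. By the reduction in Section 4, $\mathcal H_K$ is not dense in $L^1(X_Q)$. □

By [1, Corollary 5], the integral operator of each of these kernels has the eigenvalue zero in $L^2(X)$, even when the kernel is positive definite.

## 6. Continuous Surfaces

A star-shaped surface meets each ray from the origin only once. Nevertheless, without smoothness it may need as many degrees as a solid ball. The sufficiency below is the classical ridge function argument (compare [4]), and the necessity is the new part.

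We use the coefficient estimate of Clarkson and Erdős [18]; see also [19]. Let $A\subset\mathbb Z_+$ satisfy $\sum_{j\in A\setminus\{0\}}1/j<\infty$, and let $1<r<b$. Then there is $C$ such that every polynomial $p(t)=\sum_{j\in A}c_jt^j$ satisfies

$$|c_j|\le Cr^{-j}\max_{[1,b]}|p|. \tag{18}$$

**Theorem 15.** *The space $\mathcal H_K$ is dense in $C(X)$ for every star-shaped surface $X$ if and only if*

$$\sum_{j\in J\setminus\{0\},\ j\text{ even}}\frac1j=\sum_{j\in J,\ j\text{ odd}}\frac1j=\infty. \tag{19}$$

*Proof. Sufficiency.* Apply the Müntz theorem to even and odd parts. It shows that the powers $t^j$, $j\in J\setminus\{0\}$, approximate on any interval $[-R,R]$ all continuous functions vanishing at $0$. So a measure $\mu$ annihilating $\mathcal H_K$ satisfies $\int(e^{i\xi\cdot x}-1)\,d\mu=0$ for every $\xi$. It is then concentrated at the origin, which is not in $X$. Hence $\mu=0$.

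*Necessity.* Let $A$ be the set of degrees in $J$ of a parity for which the series converges. By (18), there are integers $N_1<N_2<\cdots$ such that every polynomial $p=\sum_{j\in A}c_jt^j$ satisfies

$$\Big|\sum_{j>N_k}c_j\Big|\le\tfrac12\,4^{-k}\max_{[1,\,1+2^{-k}]}|p|. \tag{20}$$

Let $V_k=\sum_{j\in A,\,j\le N_k}\Pi_j$. Choose a finite symmetric subset $E_1$ of the unit sphere carrying a measure $\lambda_1$ of norm one that has the parity of $A$ and annihilates $V_1$. Put $r_1=1$.

Suppose that $r_k$ is a positive, even, continuous function on the sphere whose radial graph contains $E_1,\dots,E_k$. Consider the shell

$$Y_k=\{t\,r_k(e)e:\ |e|=1,\ 1\le t\le1+2^{-k}\}.$$

Any sufficiently dense finite set $E_{k+1}\subset Y_k$ satisfies $\max_{Y_k}|h|\le2\max_{E_{k+1}}|h|$ on $V_{k+1}$. Choose its points on distinct lines through the origin, avoiding the lines already used. Then there is an even continuous function $r_{k+1}$ with $r_k\le r_{k+1}\le(1+2^{-k})r_k$ whose graph contains $E_1,\dots,E_{k+1}$.

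The functions $r_k$ converge uniformly. The graph of their limit is a symmetric star-shaped surface $X$ containing every $E_k$. For $h\in V_{k+1}$ and $x\in E_i$ with $i\le k$, apply (20) to $p(t)=h(tx)$. This gives (9), where $h'$ consists of the terms of degree at most $N_k$.

Let $\lambda$ be the measure given by Lemma 11. Its part with the parity of $A$ is within $1/2$ of $\lambda_1$, and so is nonzero. That part annihilates $\Pi_j$ for $j\in A$ and for all $j$ of the other parity. Hence $\mathcal H_K$ is not dense in $C(X)$. □

Theorems 14 and 15 show that the critical growth exponent of $\#J_N$ for the class of $C^1$ surfaces is one. A finer question remains open.

*Problem 16.* Which sets $J$ give density on every star-shaped $C^1$ surface? In particular, is (19) necessary?
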